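# An Algebraic Trichotomy for Polynomial Reach-Avoid Barriers on Unbounded Sets: Affine SDEs with Nondegenerate Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial barrier functions give valid probability bounds on unbounded safe sets. We determine how accurate these bounds can be for finite-time reach-avoid problems. The systems are affine stochastic differential equations in dimension $n\ge2$ with nondegenerate additive noise and arbitrary multiplicative noise. The target and the unsafe set are smooth and compact, and the remaining region is connected. The answer depends on one invariant of the coefficient matrices, the *noise depth* $\ell$, which is found from linear matrix inequalities. The smallest error at degree $d$ is $d^{-2+o(1)}$ if $\ell=1$ and $(\log d)^{-4+o(1)}$ if $\ell=2$. If $\ell\ge3$, it stays bounded away from zero for every such problem.

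**Keywords:** Stochastic Systems, Reach-avoid Probabilities, Converse Barrier Theorems, Unbounded Domains

## 1. Introduction

A barrier function bounds the probability that a stochastic system reaches a target by a deadline without becoming unsafe. One usually searches among polynomials and raises the degree when the bound is too weak. On compact domains, converse theorems justify this practice.

Xue, Ong, Wagner and Wang (2025) removed a boundedness requirement from finite-time barrier conditions, so that polynomials can also be used on unbounded safe sets. Their conditions are sufficient, and leave open whether higher degrees bring the bound close to the true probability. They assume linear growth, so their continuous-time systems with polynomial coefficients are exactly the affine ones.

We answer this question for affine systems in dimension $n\ge2$ with nondegenerate additive noise, when the target and the unsafe set are smooth and compact and the remaining region is connected. There are three contributions.

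1. We give a necessary and sufficient algebraic condition for polynomial barriers to be complete. The drift and noise matrices must share a triangular form with at most two blocks, in which the diagonal blocks of the noise matrices are skew-symmetric.
2. If the condition fails, there is a gap at all degrees for *every* such target, unsafe set, initial state and horizon. This happens whenever a noise matrix has an eigenvalue off the imaginary axis.
3. If it holds, we find the exact exponent of convergence. Accuracy $\epsilon$ takes degree $\epsilon^{-1/2+o(1)}$ with one block, and degree $\exp(\epsilon^{-1/4+o(1)})$ when two are needed.

The growth order of the coefficients cannot detect these cases. Two systems with the same diffusion matrix and arbitrarily close drifts can fall on opposite sides.

**Related Work.** Stochastic barrier certificates go back to Kushner (1967) and Prajna et al. (2007).

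*Compact domains.* The closest converse theorem is that of Xue (2026a). It proves completeness of polynomial and sum-of-squares (SOS) barriers for finite-horizon safety of uniformly elliptic systems on bounded sets. Xue (2026b) treats infinite-horizon reach-avoid problems. Henrion et al. (2021) and Miller et al. (2024) prove convergence of moment hierarchies under compactness, and Schlosser et al. (2024) give rates.

*Unbounded domains.* Moment determinacy enters the convergence analysis of Lasserre et al. (2006) for option prices and of Henrion (2025) for polynomial optimization. Hörfelt (2005) proves indeterminacy for certain scalar Wiener functionals. The scales $\sqrt d$ and $\log d$, Krein's logarithmic integral, and the finer resolution of polynomials at an endpoint are classical in approximation theory (Lubinsky, 2007; Borwein and Erdélyi, 1995). We also use an iteration of Bang (1953) and the invariance of polynomial spaces under affine generators (Cuchiero et al., 2012). The main new ingredient is a lower bound on the transition density along an entire tube of lines. Its proof adapts the dilations of nilpotent groups and the idea of a limiting direction for random matrix products.

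## 2. Preliminaries

We write $\mathbb B_R$ for the open ball of radius $R$ about the origin. Positive constants $c,C$ may change from line to line. They may depend on the system and the verification problem, but never on the degree $d$.

### 2.1 Problem Statement

Let $n\ge2$ and consider

$$dX_t=(AX_t+a)\,dt+\sum_{i=1}^k(B_iX_t+b_i)\,dW_i+G\,dW_0,\qquad X_0=x_0. \tag{1}$$

Here $W=(W_1,\dots,W_k)$ and the $n$-dimensional $W_0$ are independent standard Wiener processes, and $G\in\mathbb R^{n\times n}$ is invertible. The generator $\mathcal L$ includes the term $\partial_t$.

Let $\mathcal X$ be an open safe set and $\mathcal X_r\subset\mathcal X$ a closed target. Let $x_0\in\mathcal D:=\mathcal X\setminus\mathcal X_r$, and let $\tau$ be the exit time from $\mathcal D$. For $T>0$, the reach-avoid probability is

$$P^*=\mathbb P(\tau\le T,\ X_\tau\in\mathcal X_r).$$

**Assumption 1.** The sets $\mathcal X_r\neq\emptyset$ and $\mathbb R^n\setminus\mathcal X$ (possibly empty) are closures of bounded open sets with $C^\infty$ boundary, and $\mathcal D$ is connected.

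In particular, $\mathcal D$ is then unbounded.

### 2.2 Barrier-Like Conditions

A *barrier of degree $d$* is a function $v(t,x)$, polynomial of degree at most $d$ in $x$ with $C^1$ coefficients in $t$, such that

$$\begin{cases}\mathcal Lv\ge0&\text{on }[0,T]\times\mathcal D,\\ v\le1&\text{on }[0,T]\times\partial\mathcal X_r,\\ v\le0&\text{on }[0,T]\times\partial\mathcal X,\\ v(T,\cdot)\le0&\text{on }\mathcal D.\end{cases}\tag{2}$$

Dynkin's formula gives $v(0,x_0)\le P^*$.

**Problem 1.** Determine the behavior, as $d\to\infty$, of

$$\Delta_d=P^*-\sup\{v(0,x_0): v\text{ is a barrier of degree }d\}.$$

**Remark 1.** For even $d$, requiring polynomial dependence on $t$ does not change $\Delta_d$. Indeed, $U=e^{-\lambda t}(1+|x|^2)^{d/2}$ satisfies $\mathcal LU\le-U$ for large $\lambda$. Approximate the coefficients of $v$ in $C^1$ and subtract a small multiple of $U$.

Theorem 2 of Xue et al. (2025) uses constants $\alpha\ge0$ and $\beta>-\alpha$. Its hypotheses include

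$$\mathcal Lv\ge\alpha v+\beta\ \text{ on }\mathcal D,\qquad \partial_tv\ge\alpha v+\beta\ \text{ on }\partial\mathcal X,\qquad v\le1\ \text{ on }\overline{\mathcal D}.$$

**Proposition 1.** Every bound obtained from that theorem with degree $d$ in $x$ is at most $P^*-\Delta_d$.

*Proof.* Let $\lambda'=\alpha\lambda+\beta$ with $\lambda(T)=1$. Then $\lambda$ is strictly increasing, and $e^{-\alpha t}(v-\lambda(t))/(1-\lambda(0))$ satisfies (2). Its value at $(0,x_0)$ is the bound in that theorem. ∎

## 3. Completeness of Polynomial Barrier Conditions

This section defines the noise depth and states the results. Their proofs are in the Appendix.

### 3.1 The Noise Depth

A subspace is *invariant* if $A,B_1,\dots,B_k$ preserve it. A quotient of invariant subspaces is *rotational* if it has an inner product for which every $B_i$ is skew-symmetric.

**Definition 1.** The *noise depth* $\ell$ is the least length of a chain of invariant subspaces

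$$\mathbb R^n=V_0\supset V_1\supset\dots\supset V_\ell=\{0\}$$

with every $V_{j-1}/V_j$ rotational. If no such chain exists, $\ell=\infty$.

Subquotients and direct sums of rotational spaces are rotational. Hence each invariant $V$ has a smallest invariant subspace $V'$ with $V/V'$ rotational. It is the smallest invariant subspace containing the common kernel of the solutions on $V$ of

$$Q\succeq0,\qquad QB_i+B_i^\top Q=0\quad(1\le i\le k).$$

Iterating $V\mapsto V'$ from $\mathbb R^n$ gives the *canonical chain*. By induction, it is contained term by term in every chain of Definition 1. It therefore reaches $\{0\}$ in exactly $\ell$ steps, or stalls if $\ell=\infty$. So at most $n$ linear matrix inequalities determine $\ell$.

When $\ell<\infty$, we choose coordinates $x=(x^1,\dots,x^\ell)\in E_1\oplus\dots\oplus E_\ell$ in which the canonical chain is $V_j=E_{j+1}\oplus\dots\oplus E_\ell$ and the diagonal blocks of the $B_i$ are skew-symmetric. The matrices $A,B_i$ are then block lower triangular.

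### 3.2 The Trichotomy

Define

$$\Omega_d=\begin{cases}\sqrt d,&\ell=1,\\ \log d,&\ell=2,\\ 1,&3\le\ell\le\infty.\end{cases}$$

**Theorem 1.** Consider (1) under Assumption 1, with any $x_0\in\mathcal D$ and $T>0$. There is $c>0$, and for every $\delta>0$ there is $C_\delta$, such that

$$c\,\Omega_d^{-4}\le\Delta_d\le C_\delta\,\Omega_d^{-4+\delta}\qquad(d\ge2).$$

In particular, $\Delta_d\to0$ if and only if $\ell\le2$.

The lower bound also applies to every SOS tightening of (2). By Proposition 1, it applies to the condition of Xue et al. (2025) for all $\alpha,\beta$. The upper bound concerns (2) itself, and we make no claim about SOS multipliers.

For $\ell\le2$, convergence does not need Assumption 1.

**Theorem 2.** Consider (1) with $\ell\le2$, any open $\mathcal X$, and any closed $\mathcal X_r\subset\mathcal X$ satisfying an interior cone condition at each boundary point. Both sets may be unbounded. Then $\Delta_d\to0$.

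### 3.3 Tail Estimates

Two estimates link the algebra to the barriers. The first is elementary and the second is the core of the paper.

**Lemma 1.** If $\ell<\infty$, then $\sup_{t\le T}\|X_t^j\|_{L^p}\le Cp^{j/2}$ for all $p\ge2$ and $j\le\ell$. This also holds when $G=0$.

**Theorem 3.** Let $\gamma=2/\min(\ell,3)$ and $T_1>0$. For system (1) there is a unit vector $\mathbf e$ such that, for every $R$, the density $p$ of $X_{T_1}$ satisfies

$$p(y+r\mathbf e)\ge\exp\big(-C_R(1+|r|^\gamma)\big),\qquad |y|\le R,\ r\in\mathbb R.$$

A nearly optimal barrier must be small on average along this tube. That limits how quickly it can vary near the target, where the true probability has a thin boundary layer just before the deadline.

## 4. Examples

All examples concern problems satisfying Assumption 1.

**Example 1.** If the noise is additive, or all $B_i$ are skew-symmetric, then $\ell=1$ for every $A$. The error is $d^{-2+o(1)}$.

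**Example 2.** Consider the planar system

$$dX=\begin{pmatrix}0&\mu\\-1&0\end{pmatrix}X\,dt+\begin{pmatrix}0&0\\1&0\end{pmatrix}X\,dW_1+dW_0 .$$

A nonzero nilpotent matrix is not skew-symmetric for any inner product, so $\ell>1$. The noise matrix preserves only one line, the second axis.

If $\mu=0$, the drift preserves this line too. Then $\ell=2$ and the error is $(\log d)^{-4+o(1)}$. If $\mu\ne0$, then $\ell=\infty$ and the error does not tend to zero. For $\mu>0$ this is an oscillator with random stiffness.

**Example 3.** Let $n=3$, $k=1$, $A=0$, and let $B_1$ be a nilpotent Jordan block. Then $\ell=3$. Polynomial barriers are incomplete although all eigenvalues vanish.

**Example 4.** Finite depth forces every $B_i$ to have purely imaginary spectrum. For $k\ge1$, incompleteness therefore holds on an open dense set of noise matrices, however stable the drift is.

## 5. Conclusion

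For affine systems with nondegenerate additive noise and the unbounded domains of Assumption 1, the noise depth decides whether polynomial barriers converge algebraically, logarithmically, or not at all. It can be computed before any barrier program is solved. Systems without nondegenerate additive noise, including the scalar diffusion studied by Xue et al. (2025), are not covered. Neither are the degrees of SOS multipliers.

## References

- Bang, T. (1953). The theory of metric spaces applied to infinitely differentiable functions. *Math. Scand.* 1.
- Borwein, P., Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities.* Springer.
- Cuchiero, C., Keller-Ressel, M., Teichmann, J. (2012). Polynomial processes and their applications to mathematical finance. *Finance Stoch.* 16.
- Henrion, D. (2025). Density, determinacy, duality and a regularized moment-SOS hierarchy. arXiv:2512.05612.
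- Henrion, D., Junca, M., Velasco, M. (2021). Moment-SOS hierarchy and exit time of stochastic processes. arXiv:2101.06009.
- Hörfelt, P. (2005). The moment problem for some Wiener functionals: corrections to previous proofs. *J. Appl. Probab.* 42.
- Kushner, H. (1967). *Stochastic Stability and Control.* Academic Press.
- Lasserre, J.B., Prieto-Rumeau, T., Zervos, M. (2006). Pricing a class of exotic options via moments and SDP relaxations. *Math. Finance* 16.
- Lieberman, G. (1996). *Second Order Parabolic Differential Equations.* World Scientific.
- Lubinsky, D. (2007). A survey of weighted polynomial approximation with exponential weights. *Surv. Approx. Theory* 3.
- Miller, J., Tacchi, M., Henrion, D., Sznaier, M. (2024). Unsafe probabilities and risk contours for stochastic processes using convex optimization. arXiv:2401.00815.
- Prajna, S., Jadbabaie, A., Pappas, G. (2007). A framework for worst-case and stochastic safety verification using barrier certificates. *IEEE Trans. Automat. Control* 52.
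- Schlosser, C., Tacchi, M., Lazarev, A. (2024). Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.
- Stroock, D., Varadhan, S.R.S. (1972). On the support of diffusion processes with applications to the strong maximum principle. *Proc. Sixth Berkeley Symp.* 3.
- Xue, B. (2026a). Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification. arXiv:2611.04888.
- Xue, B. (2026b). Sufficient and necessary smooth barrier-like conditions for continuous-time stochastic reach-avoid verification. arXiv:2609.23981.
- Xue, B., Ong, C.-H.L., Wagner, D., Wang, P. (2025). Refined barrier conditions for finite-time safety and reach-avoid guarantees in stochastic systems. arXiv:2509.18518.

## Appendix

### A.1 Tools and Proof of Lemma 1

Let $g$ be a polynomial of degree at most $q\ge1$, with norms taken on $[-1,1]$. We use the following inequalities (Borwein and Erdélyi, 1995).

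- Markov: $\|g'\|_\infty\le q^2\|g\|_\infty$.
- Nikolskii: $\|g\|_\infty\le Cq^2\|g\|_1$.
- Bernstein: $|g(z)|\le(2|z|+1)^q\|g\|_\infty$ for $z\in\mathbb C$.
- Remez: if $|g|\le1$ outside a set of measure $s\le1$, then $\|g\|_\infty\le e^{5q\sqrt s}$.

We also use the parabolic Harnack inequality, Hopf's lemma and local Schauder estimates (Lieberman, 1996). They are applied only on bounded sets, where $\mathcal L$ is smooth and uniformly parabolic.

*Proof of Lemma 1.* Put $Y=X^j$ and $g=1+\sum_{i<j}|X^i|$. Skew-symmetry removes the terms $\langle Y,(B_i)_{jj}Y\rangle$ from the martingale part of $|Y|^2$. Itô's formula and Young's inequality give

$$\tfrac d{dt}\mathbb E|Y|^p\le Cp\,\mathbb E|Y|^p+Cp^2\,\mathbb E\big[|Y|^{p-2}g^2\big]\le Cp\,\big(\mathbb E|Y|^p+\mathbb E(\sqrt p\,g)^p\big).$$

By Grönwall's inequality, $\sup_t\|Y_t\|_{L^p}\le C\sqrt p\,\sup_t\|g_t\|_{L^p}$. Induction on $j$ finishes the proof. ∎

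Let $\mathfrak h$ be the Lie algebra generated by the $B_i$.

**Lemma 2.** A quotient of invariant subspaces is rotational if, for every $Y\in\mathfrak h$, the group $(e^{tY})_{t\in\mathbb R}$ is bounded on it.

*Proof.* On the quotient, each $Y$ is semisimple with imaginary spectrum. Thus $-\operatorname{tr}(YY')$ is an invariant inner product on the image of $\mathfrak h$. That image is therefore the sum of its center and a compact semisimple algebra.

The second summand generates a compact group, by Weyl's theorem. The center generates a finite product of commuting bounded groups. So the whole group has compact closure, and we average an inner product over this closure. ∎

Let $\Phi_{s,t}$ be the fundamental matrix of $d\Phi=A\Phi\,dt+\sum_iB_i\Phi\,dW_i$, and write $\Phi_t=\Phi_{0,t}$. The next lemma holds for arbitrary matrices $A,B_i$.

**Lemma 3.** Let $u\in L^2([0,1];\mathbb R^k)$, and let $\Psi'=\sum_iu_iB_i\Psi$ with $\Psi_0=I$. Suppose $\Lambda\ge1$ bounds the norms of all $\Psi_s^{-1}A\Psi_s$ and $\Psi_s^{-1}B_i\Psi_s$. For $0<\eta\le1$ and $0<t\le c(n,k)\eta^2/\Lambda^2$,

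$$\mathbb P\big(\|\Psi_1^{-1}\Phi_t-I\|\le\eta\big)\ge\tfrac14\exp(-\|u\|_2^2/t).$$

*Proof.* Let $\mathbb Q$ give $W$ the drift $u(s/t)/t$ on $[0,t]$. Under $\mathbb Q$, the process $Z_s=\Psi_{s/t}^{-1}\Phi_s$ solves a linear SDE with coefficients bounded by $\Lambda$. Hence $\mathbb E_{\mathbb Q}\|Z_t-I\|^2\le C\Lambda^2t$, and the event $F$ in question has $\mathbb Q(F)\ge1/2$. Cauchy–Schwarz gives $\mathbb Q(F)^2\le\mathbb P(F)\exp(\|u\|_2^2/t)$. ∎

The matrices $e^{sB_i}$ generate the connected Lie group with algebra $\mathfrak h$. So for $Y\in\mathfrak h$, some piecewise constant control gives $\Psi_1=e^Y$. Repeating it $m$ times at $m$-fold speed gives

$$\Psi_1=e^{mY},\qquad\|u\|_2^2\le Cm^2,\qquad\Psi_s=g_se^{j_sY}. \tag{3}$$

Here $0\le j_s\le m$, and $g_s$ stays in a compact subset of the group that does not depend on $m$.

### A.2 Proof of Theorem 3 for Finite Depth

Given $W$, the vector $X_{T_1}$ is Gaussian, with mean $\bar x=\mathbb E[X_{T_1}\mid W]$ and covariance

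$$\Sigma=\int_0^{T_1}\Phi_{s,T_1}GG^\top\Phi_{s,T_1}^\top\,ds.$$

Write $|z|_\Sigma^2=z^\top\Sigma^{-1}z$. The density $p$ is the expectation of these Gaussian densities. For any depth, it therefore suffices to find, for each large $r$, an event of probability at least $e^{-Cr^\gamma}$ on which

$$\log\det\Sigma,\quad\|\Sigma^{-1}\|,\quad|\bar x|_\Sigma^2,\quad r^2|\mathbf e|_\Sigma^2\qquad\text{are all at most }Cr^\gamma. \tag{4}$$

Suppose $\ell<\infty$. For $\rho\ge1$, let $D_\rho$ multiply $E_j$ by $\rho^{j-1}$. We will prove that

$$\mathbb P(\Sigma\succeq cD_\rho^2)\ge e^{-C\rho^2}\quad\text{for large }\rho. \tag{5}$$

To see that this suffices, apply Lemma 1 with $p$ a large multiple of $\rho^2$. By Jensen's and Markov's inequalities, the bounds $|\bar x^j|\le C\rho^j$ and $\operatorname{tr}\Sigma\le C\rho^{2\ell}$ fail with less than half the probability in (5). Taking $\mathbf e\in E_\ell$ and $r=\rho^\ell$ then gives (4) with exponent $2/\ell\le\gamma$.

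**Step 1: attainable matrices.** For block lower triangular $M$, put $M^\rho=D_\rho^{-1}MD_\rho$. This does not increase the Frobenius norm, and $M^\rho$ tends to the block diagonal part $M^\circ$ as $\rho\to\infty$. The matrix $\Phi^\rho$ is the fundamental matrix for $A^\rho,B_i^\rho$.

Call $g$ *attainable within time $t$* if, for every $\eta>0$, there are $t'\le t$ and $C$ such that

$$\mathbb P(\|\Phi_{t'}^\rho-g\|\le\eta)\ge e^{-C\rho^2}\quad\text{for large }\rho.$$

There are three families of such matrices, each with a parameter $s>0$.

(a) Put $\hat A=A^\circ-\frac12\sum_i(B_i^\circ)^2$. Then $e^{s\hat A}$ is attainable within time $s$. Indeed, $\Phi_s^\rho$ converges in probability to the fundamental matrix for $A^\circ,B_i^\circ$. The support of its law contains the zero-control solution $e^{s\hat A}$ (Stroock and Varadhan, 1972).

(b) The matrix $e^{sB_i^\circ}$ is attainable within any positive time. This is Lemma 3 for the rescaled system with a constant control.

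(c) Let $Y\in\mathfrak h$ have Jordan decomposition $Y=S+N$, with $S$ semisimple and $N$ nilpotent. Both are polynomials in $Y$. The diagonal blocks of $Y$ are skew-symmetric, so $S$ has imaginary spectrum and $N^\circ=0$. Let $N^\flat=\lim_{\rho\to\infty}\rho N^\rho$ be the first block subdiagonal of $N$. Then $e^{sN^\flat}$ is attainable within any positive time.

To prove (c), note that the integers $m$ with $\|e^{mS}-I\|\le\eta$ have bounded gaps, by almost periodicity. Choose such an $m=s\rho+O(1)$. For large $\rho$,

$$(e^{mY})^\rho=(e^{mS})^\rho e^{mN^\rho}=e^{sN^\flat}+O(\eta).$$

The rescaled path in (3) and its inverse are bounded uniformly in $\rho$. Lemma 3 therefore applies with $\Lambda=O(1)$ and $\|u\|_2^2=O(\rho^2)$.

**Step 2: spanning.** Let $Z$ be the span of the images of $E_1$ under all finite products of matrices from (a)–(c), including the empty product. Differentiating in $s$ shows that $Z$ is preserved by $A^\circ$, the $B_i^\circ$, and all $N^\flat$.

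Suppose $E_j\subset Z$ with $j<\ell$. The subspace $V'=(Z\cap E_{j+1})\oplus V_{j+1}$ is invariant and contains $NV_{j-1}$ for every $Y\in\mathfrak h$. So $Y$ acts on $V_{j-1}/V'$ as $S$ does. By Lemma 2 this quotient is rotational. Minimality of $V_j$ gives $V'=V_j$, that is, $E_{j+1}\subset Z$. Thus $Z=\mathbb R^n$.

All the products are invertible. Hence any product can be extended on the right so that its image of $E_1$ leaves a given proper subspace. We obtain $g_1,\dots,g_q$ from (a)–(c) such that

$$\sum_{j=0}^qH_j\Pi H_j^\top\succ0,\qquad H_j=g_1\cdots g_j,$$

where $\Pi$ is the projection onto $E_1$. The determinant of this sum is analytic in the parameters of type (a). We may therefore choose these parameters with sum less than $T_1/2$.

**Step 3: concatenation.** Going backward from $T_1$, allot adjacent time intervals to a pause, to $g_1$, to a pause, and so on, ending with $g_q$ and a pause.

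On the interval for $g_j$, require the rescaled fundamental matrix to be within $\eta$ of $g_j$. On each pause, require $\|\Phi^\rho_{s,s'}-I\|\le\eta$ for all $s\le s'$ in it. If the pauses have a small common length $t_0$, each pause requirement has probability at least $1/2$, uniformly in $\rho$.

By independence, all requirements hold with probability at least $e^{-C\rho^2}$. In that case $\Phi^\rho_{s,T_1}=H_j+O(\eta)$ during the $j$th pause, so

$$D_\rho^{-1}\Sigma D_\rho^{-1}\succeq c\int_0^{T_1}\Phi^\rho_{s,T_1}\Pi\,(\Phi^\rho_{s,T_1})^\top ds\succeq ct_0\Big(\sum_jH_j\Pi H_j^\top-O(\eta)I\Big).$$

A small fixed $\eta$ gives (5). ∎

### A.3 Proof of Theorem 3 for Infinite Depth

Take an increasing maximal chain of invariant subspaces, and let $U'\subset U$ be its first step that is not rotational. Then $E=U/U'$ is irreducible, and $U'$ is zero or has finite depth. Identify $E$ with the orthogonal complement of $U'$ in $U$. In Steps 1 and 2, all matrices are restricted to $U$, and a bar denotes passage to $E$.

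**Step 1: doubling in a short time.** We claim that there is $K$ such that, for all small $t$ and all $w\in E$,

$$\mathbb P\big(|\bar\Phi_tw|\ge2|w|,\ \|\Phi_t^{\pm1}\|\le t^{-K}\big)\ge\exp(-t^{-K}). \tag{6}$$

For unit $\zeta,w\in E$, put $f(s)=\mathbb E\langle\zeta,\bar\Phi_sw\rangle^2$. For fixed $w$, the vectors $\zeta$ with $\langle\zeta,\bar\Phi_sw\rangle\equiv0$ form a proper subspace. Itô's formula shows that $\bar A^\top$ and the $\bar B_i^\top$ preserve it. By irreducibility it is zero, so $f\not\equiv0$.

The second-moment equations show that $f$ solves a fixed linear ODE with constant coefficients, of order $q=(\dim E)^2$. By compactness in $(\zeta,w)$, one of its first $q$ Taylor coefficients has modulus at least $c$. Taylor's formula gives $\max_{s\le t/2}f(s)\ge ct^{q-1}$ for small $t$.

Take a maximizing $s$. All moments of $\Phi_s^{\pm1}$ are bounded. By the Paley–Zygmund and Markov inequalities, with probability at least $ct^{2q}$,

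$$|\langle\zeta,\bar\Phi_sw\rangle|\ge t^q,\qquad\|\Phi_s^{\pm1}\|\le1/t. \tag{7}$$

By Lemma 2, some $Y\in\mathfrak h$ generates an unbounded group on $E$. Put $\rho=8t^{-q}$. After possibly changing the sign of $Y$, there is an integer $m\le C\rho$ such that $\|e^{m\bar Y}\|\ge\rho$ and $\|e^{\pm jY}\|\le\rho^C$ for $0\le j\le m$. Indeed, if $\bar Y$ has an eigenvalue off the imaginary axis, take $m=O(\log\rho)$. Otherwise $Y$ has imaginary spectrum on all of $U$ and a nontrivial Jordan block on $E$, and we take $m=O(\rho)$.

Let $\zeta$ be a leading right singular vector of $e^{m\bar Y}$. Impose three events on consecutive time intervals:

1. Event (7), on $[0,s]$.
2. The event of Lemma 3 for the control (3), with $\eta=t^{q+1}/2$. Its duration can be a fixed power of $t$, smaller than $t/2$.
3. The bound $\|\Phi^{\pm1}\|\le2$ for the remaining interval. It has probability at least $1/2$.

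After the second interval, the vector has norm at least $\rho(t^q-\eta/t)=4$. After the third, it has norm at least $2$. All matrix norms and control energies are polynomial in $1/t$, which proves (6).

**Step 2: one direction for all scales.** Set $s_0=T_1$ and $s_j=s_{j-1}-t_0j^{-2}$, with $t_0$ small. Call $[s_j,s_{j-1}]$ stage $j$, and put $P_j=\Phi_{s_j,T_1}$.

Fix $J$ and a unit vector $z_J\in E$, and let $z_j=\Phi_{s_J,s_j}z_J$. Define a law $\mathbb Q$ by running stages $J,\dots,1$ in order, conditioning stage $j$ on the event (6) for $w=\bar z_j$. Constants below do not depend on $J$.

After enlarging $K$, every event $F$ determined by stages $1,\dots,j$ satisfies

$$\mathbb Q(F)\le\exp(Cj^K)\,\mathbb P(F). \tag{8}$$

Under $\mathbb Q$ we have $|\bar z_j|\le2^{-j}|z_0|$ and $\|P_j^{-1}\|\le e^{Cj^2}$.

Apply Lemma 1 to the homogeneous equation on $U'$, with $p$ a large multiple of $(i+1)^K$. Markov's inequality, (8) and a union bound show that, with $\mathbb Q$-probability at least $1/2$,

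$$\|\Phi_{s_i,s_j}|_{U'}\|\le C(i+1)^C\qquad(0\le j\le i\le J).$$

Let $\Gamma_i:E\to U'$ be the off-diagonal block of $\Phi_{s_i,s_{i-1}}$, so that $\|\Gamma_i\|\le Ci^C$. Then

$$z_j=\bar z_j+\sum_{i=j+1}^J\Phi_{s_{i-1},s_j}\Gamma_i\bar z_i.$$

With $\mathbb Q$-probability at least $1/2$, the unit vector $\theta=z_0/|z_0|$ therefore satisfies

$$|P_j^{-1}\theta|\le\epsilon_j:=C2^{-j/2}\qquad(1\le j\le J). \tag{9}$$

Call a unit vector $y\in U$ *$j$-bad* if

$$\mathbb P(|P_j^{-1}y|\le2\epsilon_j)<\exp(-Lj^{K+2}).$$

Cover the $j$-bad vectors by $e^{C'j^2}$ balls of radius $\epsilon_je^{-Cj^2}$ with $j$-bad centers. If (9) holds and $\theta$ is $j$-bad, then $|P_j^{-1}y|\le2\epsilon_j$ for one of the centers $y$. By (8), this has $\mathbb Q$-probability at most

$$\exp(C'j^2+Cj^K-Lj^{K+2}).$$

For large $L$, the sum over $j\ge1$ is less than $1/2$. So some unit vector is not $j$-bad for any $j\le J$.

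By Fatou's lemma, the vectors that are not $j$-bad form a closed set. Compactness of the sphere gives a unit vector $\mathbf e$ that is not $j$-bad for any $j$. For large $r$, choosing $j=O(\log r)$ yields

$$\mathbb P(|P_j^{-1}\mathbf e|\le1/r)\ge\exp\big(-C(\log r)^{K+2}\big). \tag{10}$$

**Step 3: verification of (4).** Return to $\mathbb R^n$, and divide $[0,T_1]$ into $N=\lceil r^{1/3}\rceil$ equal intervals. On each, restart the fundamental matrix at $I$, and restart (1) with $G=0$ at the origin. Require both to stay within $1/2$ of their initial values.

By the exponential martingale inequality, this fails with probability at most $CNe^{-cN}$. That is negligible compared with (10). When it holds,

$$\Sigma=\sum_{i=1}^NM_i\Sigma_iM_i^\top,\qquad\bar x=\sum_{i=1}^NM_iy_i,\qquad M_i=\Phi_{iT_1/N,T_1},$$

with $cI/N\preceq\Sigma_i\preceq CI/N$, $|y_i|\le C$ and $\|M_i\|\le2^N$. Thus $\log\det\Sigma\le CN$.

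For any vectors $w_i$, Cauchy–Schwarz gives

$$\Big|\sum_iM_iw_i\Big|_\Sigma^2\le CN\sum_i|w_i|^2.$$

Hence $|\bar x|_\Sigma^2\le CN^2$, and $\|\Sigma^{-1}\|\le CN$ because $M_N=I$. On the event (10), the interval $i$ containing $s_j$ has $|M_i^{-1}\mathbf e|\le3/r$, so $r^2|\mathbf e|_\Sigma^2\le CN$. This proves (4) with $\gamma=2/3$. ∎

### A.4 Proof of the Lower Bound in Theorem 1

Choose $R$ so that $\mathbb B_{R-1}$ contains $x_0$ and $\mathbb R^n\setminus\mathcal D$. Take $p$ and $\mathbf e$ from Theorem 3 with $T_1=T/4$. Let $p_t^{\mathcal D}$ be the density of $X_t$ on $\{t<\tau\}$.

**Lemma 4.** Uniformly for $t\in[T/2,T]$, we have $p_t^{\mathcal D}\ge c\operatorname{dist}(\cdot,\partial\mathcal D)$ on $\mathcal D\cap\mathbb B_{R+2}$, and $p_t^{\mathcal D}\ge cp$ almost everywhere outside $\mathbb B_{R+2}$.

*Proof.* The first bound follows from the strong maximum principle and Hopf's lemma for the forward equation.

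For the second, let $f\ge0$ be smooth, with compact support outside $\overline{\mathbb B}_{R+2}$. Put $w(s,z)=\mathbb E_z[f(X_s);s<\tau]$. Extended by zero to $s<0$, it is a nonnegative solution of Kolmogorov's equation on $\mathcal D\cap\mathbb B_{R+2}$. This set is connected because $n\ge2$. Harnack's inequality gives

$$M:=\sup_{s\le T/4,\ |z|=R+1}w(s,z)\le Cw(t,x_0).$$

Let $\sigma_1<\sigma_2<\cdots$ be the successive hits of $\partial\mathbb B_{R+1}$, separated by visits to $\overline{\mathbb B}_R$. If $f(X_{T/4})>0$, the path stays in $\mathcal D$ from the last $\sigma_j\le T/4$ until $T/4$. The strong Markov property gives

$$\mathbb Ef(X_{T/4})\le M\sum_j\mathbb P(\sigma_j\le T/4).$$

The series converges, since each crossing lasts at least a fixed time with conditional probability at least $1/2$. Thus $\int fp\le C\int fp_t^{\mathcal D}$. ∎

**Lemma 5.** Let $L\ge1$, and let $g$ be a polynomial of degree at most $d$ with $\int_{|r|\ge L}|g(r)|e^{-C|r|^\gamma}dr\le C$. Then $|g|\le e^{C'\Omega_d}$ on the complex disk of radius $L/2$.

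*Proof.* Write $g(r)=g_0(r^2)+rg_1(r^2)$, and let $H(s)=g_i(L^2+s^2)$ for $i=0$ or $1$. Then $\deg H\le d$ and

$$\int_{\mathbb R}|H|w\le C,\qquad w(s)=\min(1,|s|)e^{-C|s|^\gamma}.$$

The disk corresponds to values of $s$ in a compact subset of the upper half-plane. There, Poisson's inequality gives

$$\log|H(s)|\le C\int_{\mathbb R}\frac{\log^+|H(x)|}{1+x^2}\,dx.$$

We have $\log^+|H|\le|H|w+\log(1/w)$. For $\gamma<1$, this bounds the integral by a constant.

For $\gamma\in\{1,2\}$, put $\varrho=2d^{1/\gamma}$. The same inequality bounds the part $|x|\le\varrho$ by $C+C\int_1^\varrho x^{\gamma-2}dx\le C\Omega_d$. Nikolskii's inequality gives $|H|\le e^{Cd}$ on $[\varrho/2,\varrho]$. Bernstein's then gives $|H(x)|\le(C|x|/\varrho)^d$ for $|x|\ge\varrho$. This part contributes at most $Cd/\varrho\le C\Omega_d$. ∎

Let $v$ be a barrier of degree $d$, and put $\epsilon=P^*-v(0,x_0)$. We may assume $\epsilon\le1$. Let

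$$u(t,x)=\mathbb P_x(\tau\le T-t,\ X_\tau\in\mathcal X_r).$$

Dynkin's formula and the Markov property give

$$v\le u\ \text{ on }[0,T]\times\mathcal D,\qquad\int_{\mathcal D}(u-v)(t,\cdot)\,p_t^{\mathcal D}\le\epsilon. \tag{11}$$

At a maximizer of $\langle\cdot,\mathbf e\rangle$ on $\mathcal X_r$, the outward normal is $\mathbf e$. Choose a small patch $\omega\subset\partial\mathcal X_r$ around this point and a small $b\in(0,1)$. For $z\in\omega$ and $0<r\le b$, the point $z+r\mathbf e$ lies in $\mathcal D$ at distance at least $r/2$ from $\partial\mathcal D$. The map $(z,r)\mapsto z+r\mathbf e$ is injective on $\omega\times\mathbb R$, with Jacobian at least $1/2$.

Put $L=2R+4$ and $t=T-h^2$, with $h>0$ small. Combine (11), Lemma 4, Theorem 3 and Fubini's theorem. For some $z\in\omega$, the functions $g(r)=v(t,z+r\mathbf e)$ and $\phi(r)=u(t,z+r\mathbf e)$ satisfy

$$\int_0^b(\phi-g)\,r\,dr+\int_{|r|\ge L}(\phi-g)e^{-C|r|^\gamma}dr\le C\epsilon.$$

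On these ranges $|g|\le1+\phi-g$, so Lemma 5 applies. By Cauchy's estimates, the Taylor polynomial $\tilde g$ of degree $q=\lceil C\Omega_d\rceil$ is within $1/20$ of $g$ on $[0,b]$. Moreover, the set

$$S=\{r\in(0,b]:\phi-g>1/20\}$$

has measure at most $C\sqrt\epsilon$. None of these constants depends on $h$.

Near $\partial\mathcal X_r$, the signed distance along the diffusion has bounded drift and a diffusion coefficient bounded above and below. Time change and Brownian scaling give a constant $\kappa\in(0,1)$ such that, for all small $h$,

$$\phi\ge3/4\ \text{ on }(0,\kappa h],\qquad\phi(h/\kappa)\le1/4.$$

Take $h=c_1/q^2$ with $c_1$ small, and suppose $|S|<\kappa h$. Outside $S$ we have $|\tilde g|\le2$. Remez's and Markov's inequalities then give $|\tilde g'|\le Cq^2$ on $[0,b]$, with $C$ independent of $c_1$.

There is $r_1\in(0,\kappa h]\setminus S$. We have $\tilde g(r_1)\ge0.65$ and $\tilde g(h/\kappa)\le0.3$, so $0.35\le Cc_1/\kappa$. This is false for small $c_1$. Therefore $C\sqrt\epsilon\ge\kappa c_1/q^2$, which gives $\epsilon\ge c\,\Omega_d^{-4}$. ∎

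### A.5 Proofs of the Upper Bound in Theorem 1 and of Theorem 2

For $\ell\ge3$, the upper bound follows by taking $v=0$. Let $\ell\le2$. Since $\Delta_d$ is nonincreasing, we may take $d$ large and even. For $f:\mathbb R^n\to\mathbb C$ of growth $O(1+|x|^d)$, define the seminorm

$$[f]_d=\inf\Big\{\sup_{t\le T}\mathbb E\,r(X_t):\ |f-q|\le r\text{ on }\mathbb R^n,\ \ q,r\text{ polynomials of degree}\le d\Big\}.$$

**Lemma 6.** There is $c_0>0$ such that every $f=\int\hat f(\xi)e^{\mathrm i\xi\cdot x}d\xi$ with $\hat f\in L^1$ satisfies

$$[f]_d\le e^{-\sqrt d}\int_{|\xi|\le c_0\Omega_d}|\hat f|+\int_{|\xi|>c_0\Omega_d}|\hat f|.$$

*Proof.* We use Bang's iteration. Let $z=\theta\cdot x$ with $|\theta|=1$. For $j\le d$, majorize $|z|^j$ by $z^j$ or by $(z^{j-1}+z^{j+1})/2$, according to parity. By Lemma 1, the majorant has expectation at most $M_j=C_0^j(j!)^{\ell/2}$.

Put $\beta_j(\omega)=[z^je^{\mathrm i\omega z}]_d/M_j$, so that $\beta_j(0)=0$. Suppose $m\le d$ and $\beta_j(\omega)\le e^{j-m}$ for all $j\le m$. For $j<m$, expand $e^{\mathrm isz}$ with Taylor remainder of order $m-j$. This gives

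$$\beta_j(\omega+s)\le\sum_{i=0}^{m-j}\frac{|s|^i}{i!}\frac{M_{j+i}}{M_j}e^{j+i-m}\le e^{j-m}\exp\big(eC_0m^{\ell/2}|s|\big).$$

So the hypothesis holds at $\omega+s$, with $m-1$ in place of $m$, whenever $|s|\le(eC_0m^{\ell/2})^{-1}$.

Iterate from $m=d$ down to $\lceil\sqrt d\rceil$. The permitted steps add up to at least $c_0\Omega_d$. Hence $[e^{\mathrm i\xi\cdot x}]_d\le e^{-\sqrt d}$ for $|\xi|\le c_0\Omega_d$. For all other $\xi$, the seminorm is at most $1$.

The seminorm is dominated by a multiple of $\sup|f|/(1+|x|^d)$, and $\xi\mapsto e^{\mathrm i\xi\cdot x}$ is continuous in that norm. We may therefore integrate these bounds. ∎

**Lemma 7.** Let $w\in C^{1,2}([0,T]\times\mathbb R^n)$ be bounded, with $w(T,\cdot)=0$. Let $f$ be bounded and uniformly continuous. Suppose that $|\mathcal Lw-f|\le\eta$ and $[f(t,\cdot)]_d\le\eta$ for all $t$, where $\eta>0$. Then there is $v$, of degree at most $d$ in $x$ with $C^1$ coefficients, such that

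$$\mathcal Lv\ge\mathcal Lw\ \text{ and }\ v\le w\ \text{ everywhere},\qquad v(0,x_0)\ge w(0,x_0)-8T\eta.$$

*Proof.* At the nodes of a fine time grid, take $q,r$ from the definition of the seminorm, with $\sup_t\mathbb Er(X_t)\le2\eta$. Combine the polynomials $\operatorname{Re}q+r+2\eta$ by a partition of unity in $t$. The result $g$ satisfies $g\ge\mathcal Lw$ and $\mathbb E(g-\mathcal Lw)(t,X_t)\le8\eta$. Put

$$v(t,x)=-\int_t^T\mathbb E_x\,g(s,X_{s-t})\,ds.$$

The flow of (1) is affine in $x$, so $v$ has degree at most $d$, and $\mathcal Lv=g$. Dynkin's formula represents $w$ in the same way, with $\mathcal Lw$ in place of $g$. Subtracting proves the claims. ∎

*Proof of the upper bound.* Fix $\delta\in(0,1/10)$. Write $\Omega=\Omega_d$ and $h=\Omega^{-2+8\delta}$. Call a quantity *negligible* if it is $O(\Omega^{-N})$ for every $N$.

**Step 1: smoothing the deadline.** Let $\psi(t)=\psi_0((T-t)/h^2)$, where $\psi_0$ is smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put

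$$\tilde u(t,x)=\mathbb E_x[\psi(t+\tau);\ \tau<\infty,\ X_\tau\in\mathcal X_r].$$

This function is smooth on $\mathbb R\times\overline{\mathcal D}$ and solves $\mathcal L\tilde u=0$. It equals $\psi$ on $\partial\mathcal X_r$, and vanishes on $\partial\mathcal X$ and for $t\ge T-h^2$. The survival probability from $x_0$ is smooth in positive time, so

$$P^*-\tilde u(0,x_0)\le\mathbb P(T-2h^2\le\tau\le T)\le Ch^2. \tag{12}$$

For $j\ge2$, Schauder estimates bound the parabolic $C^{j+1/2}$ norm of $\tilde u$ on bounded sets by $C_jh^{-j-1}$. Away from $\partial\mathcal X_r$, the bound is $C_j$.

The same bound $O(h^{-j-1})$ holds near $\partial\mathcal X_r$ for $Z_1\cdots Z_i\tilde u$, whenever the $Z$'s are smooth vector fields tangent to $\partial\mathcal X_r$. Indeed, this function vanishes on $\partial\mathcal X_r$. By commutation, its image under $\mathcal L$ is a sum of second-order spatial operators applied to shorter such products. The claim follows from Schauder estimates by induction on $i$. The argument also applies to $\partial_t\tilde u$, with an extra factor $h^{-2}$.

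Use collar coordinates $x=y+s\nu(y)$, where $y\in\partial\mathcal X_r$ and $\nu$ is the outward normal. The fields $\partial_y$ and $s\partial_s$ are tangent to the boundary. Therefore

$$|\partial_t^i\partial_s^j\partial_y^\alpha\tilde u|\le C_{j,\alpha}\,h^{-5}\max(h,s)^{-j},\qquad i\in\{0,1\}. \tag{13}$$

**Step 2: local polynomial approximation.** Let $\mathcal Q$ be a closed cube containing $\mathbb B_{R+2}$. Extend the signed distance $s(x)$ smoothly, so that it is bounded away from zero outside a two-sided collar and lies in $[0,1/2]$ on $\overline{\mathcal D}$. Let $\chi_1$ be a cutoff with sufficiently small support, equal to $1$ near $0$. For $\sigma\in[0,1]$ and $x\in\mathcal Q$, put

$$F(t,\sigma,x)=\chi_1(\sigma)\chi_1(s(x))\,\tilde u\big(t,y(x)+\sigma\nu(y(x))\big)+F_0(t,x).$$

Here $F_0$ extends $(1-\chi_1(s(x))^2)\tilde u$ to $\mathcal Q$ by a fixed linear extension operator. Its derivatives are bounded independently of $h$. On $\overline{\mathcal D}\cap\mathcal Q$ we have $\tilde u=F(t,s(x),x)$.

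Substitute $\sigma=(1-\cos\vartheta)/2$, and make the corresponding cosine substitutions in $x$. In a derivative of order $j$ in $\vartheta$, the term containing $\partial_\sigma^iF$ has at least $2i-j$ factors $\sigma'$, and $|\sigma'|\le\sqrt\sigma$. By (13), all angular derivatives of order $j$ of $F$ and $\partial_tF$ are $O(h^{-5-j/2})$.

Their Chebyshev coefficients of multi-index $\mathbf m\neq0$ are therefore $O(h^{-5}(\sqrt h|\mathbf m|)^{-j})$ for every $j$. Truncate the series at $|\mathbf m|\le\Omega^{1-3\delta}=\Omega^\delta/\sqrt h$. The truncation $F_1$ has negligible $C^{1,2}$ distance from $F$.

By Jackson's theorem, some polynomial $\tilde s$ of degree at most $\Omega^\delta$ has negligible $C^2(\mathcal Q)$ distance from $s$. Adding a negligible constant ensures $0\le\tilde s\le1$ on $\overline{\mathcal D}\cap\mathcal Q$. Set

$$q(t,x)=F_1(t,\tilde s(x),x).$$

Derivatives of $F$ of fixed order grow at most polynomially in $\Omega$. So $q-\tilde u$ is negligible in $C^{1,2}([0,T]\times(\overline{\mathcal D}\cap\mathcal Q))$. Also $q(T,\cdot)=0$ and $\deg_xq\le C\Omega^{1-2\delta}$.

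**Step 3: a global barrier.** Choose a Gevrey cutoff $\chi$, equal to $1$ on $\mathbb B_R$ and supported in $\mathbb B_{R+1}$, whose derivatives of order $j\ge1$ are at most $(Cj^{1+\delta})^j$. Put

$$w=\chi q+(1-\chi)\tilde u,\qquad f=\chi\mathcal Lq.$$

On $\mathbb B_R$ we have $\mathcal Lw=f$. On $\mathcal D$, the functions $\mathcal Lw$, $f$ and $w-\tilde u$ are negligible. Hence $\mathcal Lw-f$ is negligible everywhere.

The polynomial $\mathcal Lq$ has degree at most $C\Omega^{1-2\delta}$ and is bounded on a fixed cube in $\mathcal D$. By Bernstein's inequality in each variable, it is at most $\exp(C\Omega^{1-2\delta})$ on any fixed complex ball. Cauchy's estimates and $M=\lceil\Omega^{1-\delta}\rceil$ integrations by parts give

$$|\hat f(t,\xi)|\le\exp(C\Omega^{1-2\delta})\min\Big\{1,\ \big(CM^{1+\delta}/|\xi|\big)^M\Big\}.$$

We have $M^{1+\delta}=o(\Omega)$, and $\Omega^{1-2\delta}$ is both $o(M)$ and $o(\sqrt d)$. By Lemma 6, $[f(t,\cdot)]_d$ is negligible, uniformly in $t$.

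Let $\eta$ be a negligible bound for all these errors, and take $v$ from Lemma 7. Then $v-\eta(1+T-t)$ satisfies (2). Together with (12), this gives

$$\Delta_d\le Ch^2+C\eta\le C\Omega_d^{-4+16\delta}.$$

Since $\delta$ was arbitrary, Theorem 1 is proved. ∎

*Proof of Theorem 2.* By the cone condition, $\partial\mathcal X_r$ is Lebesgue-null, and the diffusion enters the interior of $\mathcal X_r$ immediately after hitting it. So $P^*$ is the probability of entering that interior strictly before $T$ while remaining in $\mathcal X$.

Fix $\eta>0$. By monotone convergence, there are a smooth bounded open set $\mathcal X'$ with $\overline{\mathcal X'}\subset\mathcal X$, and a smooth compact target $\mathcal X_r'\subset\mathcal X'\cap\operatorname{int}\mathcal X_r$, whose reach-avoid probability exceeds $P^*-\eta$.

Form $\tilde u$ for this pair as in Step 1, with $h$ fixed so that $\tilde u(0,x_0)\ge P^*-2\eta$. Extend it by zero outside $\mathcal X'$, and smoothly into $\mathcal X_r'$ with $\tilde u(T,\cdot)=0$.

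Let $\varphi$ be smooth and convex, vanishing on $(-\infty,\eta/2]$, with $s-\eta\le\varphi(s)\le s$ for $s\ge0$. Then $w=\varphi(\tilde u)$ is smooth and has compact spatial support. Convexity gives $\mathcal Lw\ge0$ outside $\mathcal X_r'$. So $w$ satisfies the inequalities (2), and $w(0,x_0)\ge P^*-3\eta$.

By Lemma 6, $\sup_t[\mathcal Lw(t,\cdot)]_d\to0$. Lemma 7 with $f=\mathcal Lw$ then gives $\limsup_d\Delta_d\le3\eta$. Since $\eta$ was arbitrary, $\Delta_d\to0$. ∎
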